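# HÖLDER FUNCTIONS AS LEADER OBJECTIVES OF STRONG MULTIOBJECTIVE BILEVEL PROBLEMS WITH A STRONGLY CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strong bilevel problems in which a leader with convex criteria chooses a point of a convex body in $\mathbb R^p$, and a follower with $m\ge2$ jointly strongly convex criteria, and any number of variables, returns a properly efficient solution. We ask which functions the leader can be left to minimize after weighting his criteria. If the follower's criteria have locally $\gamma$-Hölder gradients, $0<\gamma<1$, these functions are Hölder of order $(1+\gamma)/2$. We prove that all Hölder functions of this order occur if and only if $m>1+2p(1-\gamma)/(1+\gamma)$. When differentiability is not required, all Hölder functions of order $\alpha\in(0,1]$ occur if and only if $\alpha>\max\{1/2,\,2p/(2p+m-1)\}$. We also show that the leader has $O(\delta^{-\kappa})$ local minimizers separated by barriers of height $\delta$, where $\kappa=\min\{2p,\,p+(m-1)/2\}$, and that this exponent is optimal.

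**Keywords.** Bilevel optimization; Hölder function; Properly efficient solution; Scalarization; Strong convexity.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 91A65, 26B25.

## 1. INTRODUCTION

We study the vector bilevel problem

$$(S)\qquad v-\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ denotes the set of properly efficient solutions of

$$\mathscr P(x)\qquad v-\min_{y\in Y}f(x,y).$$

The maps $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^k$ and $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ have convex components, and $m\geq2$. The set $Y\subset\mathbb R^q$ is nonempty, compact and convex. The set $X\subset\mathbb R^p$ is a convex body, that is, a compact convex set with nonempty interior.

In the underlying game, the leader announces $x$ and obtains the response in $\mathscr M(x)$ that suits him best. If he weights his criteria by $\lambda\in\operatorname{int}\mathbb R^k_+$, he is left to minimize over $X$ the function

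$$\varphi_\lambda(x)=\inf_{y\in\mathscr M(x)}\lambda^\top F(x,y),$$

which we call a *leader objective*.

In [13], Lahlali, Saissi and Bouihat studied optimality conditions for $(S)$. Following [1, 14], they used the convexity of $f$ in the pair $(x,y)$ to split a regularized problem into convex pieces. Each piece is indexed by a slope in $\mathbb R^p$ and a weight for the follower's criteria. The leader objective is thus governed by a family of convex problems with only $p+m-1$ parameters, whatever the value of $q$. This raises the question of how irregular it can be, and of what each further criterion of the follower adds.

Related questions have been studied for a follower with one criterion. In [3], Baes, Diehl and Necoara showed that every continuous feedback law solves some jointly convex parametric program, so joint convexity alone gives no modulus of continuity. In [4], Bolte, Le, Pauwels and Vaiter represented lower semicontinuous functions with closed domain by smooth bilevel problems, and characterized the leader objectives of several classes of polynomial problems. In [6], Chen, Li and So proved weak concavity of the optimistic objective for smooth data under an error bound. For several strongly convex criteria and no leader variable, the dependence of the solution on the weights was studied in [11, 15]. None of these works relates the class of leader objectives to the number of criteria.

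Our aim is to find this relation under one of the following assumptions, which we add to those of [13].

$(\mathscr H)$ There is $\sigma>0$ such that each $f_i-\frac\sigma2|\cdot|^2$ is convex on $\mathbb R^p\times\mathbb R^q$.

$(\mathscr H_\gamma)$ Assumption $(\mathscr H)$ holds, and each $f_i$ is differentiable with a gradient that is $\gamma$-Hölder on bounded sets.

Adding a function of $x$ to $f_i$ does not change $\mathscr M(x)$. Hence $(\mathscr H)$ covers every problem of [13] once a Tikhonov term $\frac\sigma2|y|^2$ has been added to the follower's criteria.

Fix $X$. Let $\mathscr L_m$ be the set of all leader objectives of problems with $m$ lower level criteria that satisfy $(\mathscr H)$, where $q,k,Y,F$ and $\lambda$ are arbitrary. Define $\mathscr L_m^\gamma$ in the same way with $(\mathscr H_\gamma)$. Write $C^\alpha(X)$ for the space of $\alpha$-Hölder functions on $X$, the order $\alpha=1$ meaning Lipschitz. Our main result is that, for $0<\gamma<1$,

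$$\mathscr L_m^\gamma=C^{(1+\gamma)/2}(X)\quad\Longleftrightarrow\quad m>1+2p\,\frac{1-\gamma}{1+\gamma}.$$

Above the threshold, every Hölder vector optimization problem of this order is reproduced by a problem $(S)$ with linear $F$. At the threshold and below it, an explicit Hölder function fails to be a leader objective, even if nonsmooth criteria are allowed. We also obtain the optimal exponent for the number of well separated local minimizers.

The positive part encodes a family of Cantor sets in the follower's weights, in the spirit of Whitney's example [16]. It then applies a convex extension theorem of Azagra, Le Gruyer and Mudarra [2]. The negative part measures the set of slopes and weights whose convex pieces lie in a given well of $\varphi_\lambda$. It adapts Alexandrov's estimate from the theory of the Monge–Ampère equation [10], and needs a further argument at the threshold. The pieces come from [13], but no theorem of that paper is used.

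Section 2 collects the tools and the first regularity estimates. Section 3 constructs problems with a prescribed leader objective. Section 4 counts local minimizers and treats the threshold case. Section 5 contains the characterizations, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $n=m-1$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $d_H$ for the Hausdorff distance, and $K^\circ=\{s:\langle s,x\rangle\le1\ \forall x\in K\}$ for the polar of a set $K$. The letters $c$ and $C$ denote positive constants, which may depend on the data and change from line to line.

### 2.1. Background of convex analysis

**Theorem 2.1** ([2, Theorem 4.11], with modulus $t^\gamma$). *Let $0<\gamma\le1$, $E\subset\mathbb R^d$, $g:E\to\mathbb R$ and $G:E\to\mathbb R^d$. Suppose that, for some $c>0$,*

$$g(z')-g(z)-\langle G(z),z'-z\rangle\ge c\,|G(z')-G(z)|^{1+1/\gamma}\qquad\forall z,z'\in E.$$

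*Then $g$ extends to a differentiable convex function on $\mathbb R^d$ whose gradient is $\gamma$-Hölder and equals $G$ on $E$.*

**Lemma 2.1.** *Let $E$ be bounded, and suppose that, for some $c>0$ and all $z,z'\in E$,*

$$g(z')-g(z)-\langle G(z),z'-z\rangle\ge c\big(|z'-z|^2+|G(z')-G(z)|^{1+1/\gamma}\big).\tag{2.1}$$

*Then $g$ extends to a differentiable strongly convex function on $\mathbb R^d$ whose gradient is $\gamma$-Hölder on bounded sets and equals $G$ on $E$.*

*Proof.* Since $1+1/\gamma\ge2$ and $E$ is bounded, we have $|z'-z|^{1+1/\gamma}\le C|z'-z|^2$ on $E$. Hence Theorem 2.1 applies, with a smaller constant, to $g(z)-\frac c2|z|^2$ and $G(z)-cz$. Add $\frac c2|z|^2$ to the resulting extension. □

**Lemma 2.2.** *There is $c_p>0$ such that $\operatorname{vol}(S)\operatorname{vol}((S-S)^\circ)\ge c_p$ for every convex body $S\subset\mathbb R^p$.*

*Proof.* By John's theorem [12], a translate of $S$ lies between $E$ and $pE$ for some ellipsoid $E$ centered at the origin. Then $(S-S)^\circ\supset\frac1{2p}E^\circ$, and $\operatorname{vol}(E)\operatorname{vol}(E^\circ)$ depends only on $p$. □

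### 2.2. Scalarization of the lower level problem

Assume $(\mathscr H)$. Let $\Delta=\{\mu\in\mathbb R^m_+:\sum_i\mu_i=1\}$. We regard $\Delta$ as a convex body in $\mathbb R^n$ through its first $n$ coordinates. For $\mu\in\Delta$, set

$$f_\mu=\sum_{i=1}^m\mu_if_i,\qquad v_\mu(x)=\min_{y\in Y}f_\mu(x,y).$$

The function $v_\mu$ is finite and convex on $\mathbb R^p$. The minimizer $y(x,\mu)$ is unique, and therefore continuous in $(x,\mu)$.

**Theorem 2.2** (Geoffrion [9]). *A point of a convex set is properly efficient for finitely many convex criteria if and only if it minimizes a weighted sum of them with positive weights.*

Thus $\mathscr M(x)=\{y(x,\mu):\mu\in\Delta,\ \mu_i>0\ \forall i\}$. Fix $\lambda$, and write $F_\lambda=\lambda^\top F$ and $\varphi=\varphi_\lambda$. By continuity,

$$\varphi(x)=\min_{\mu\in\Delta}F_\lambda(x,y(x,\mu)),\tag{2.2}$$

and $\varphi$ is continuous. Let $L>0$ be a Lipschitz constant of $F_\lambda,f_1,\dots,f_m$ on $\{x:\operatorname{dist}(x,X)\le1\}\times Y$.

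Given $x_0\in X$, choose $\mu_0$ attaining the minimum in (2.2), and choose any $s_0\in\partial v_{\mu_0}(x_0)$. Put $z_0=(x_0,y(x_0,\mu_0))$ and, for $z=(x,y)$,

$$D(z)=f_{\mu_0}(z)-f_{\mu_0}(z_0)-\langle s_0,x-x_0\rangle,$$

$$R(x)=\min_{y\in Y}D(x,y)=v_{\mu_0}(x)-v_{\mu_0}(x_0)-\langle s_0,x-x_0\rangle.\tag{2.3}$$

The sets $\{z\in X\times Y:D(z)\le\varepsilon\}$ have the form of the convex pieces of [13].

**Lemma 2.3.** *We have $|s_0|\le L$, and $D(z)\ge\frac\sigma2|z-z_0|^2$ on $\mathbb R^p\times Y$. Moreover, for $x\in X$,*

$$R(x)\le2L|x-x_0|,\qquad\varphi(x)-\varphi(x_0)\le L\sqrt{2R(x)/\sigma}.\tag{2.4}$$

*Proof.* The function $v_{\mu_0}$ is $L$-Lipschitz on a neighborhood of $X$. This gives the bounds on $s_0$ and $R$. The strongly convex function $D$ is nonnegative on $\mathbb R^p\times Y$ and vanishes at $z_0$, which gives its lower bound. Finally, the point $z=(x,y(x,\mu_0))$ satisfies $D(z)=R(x)$, and $\varphi(x)-\varphi(x_0)\le F_\lambda(z)-F_\lambda(z_0)\le L|z-z_0|$. □

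Parts i) and ii) of the next statement are Hölder stability estimates of a classical kind (see [5]).

**Proposition 2.1.**

i) *$\mathscr L_m\subset C^{1/2}(X)$.*

ii) *$\mathscr L_m^\gamma\subset C^{(1+\gamma)/2}(X)$ for $0<\gamma\le1$.*

iii) *For $x_0\in X$, the function $x\mapsto|x-x_0|^{1/2}$ is not in $\mathscr L_m$.*

*Proof.* Part i) follows from (2.4), since $x_0$ and $x$ are arbitrary.

Under $(\mathscr H_\gamma)$, the differentiable function $f_{\mu_0}(\cdot,y(x_0,\mu_0))$ majorizes $v_{\mu_0}$ and agrees with it at $x_0$. So $s_0$ is its gradient at $x_0$, and $R(x)\le C|x-x_0|^{1+\gamma}$ on $X$ with $C$ independent of $x_0$. This and (2.4) prove ii).

For iii), take $e\in X-x_0$ with $e\ne0$. Choose $s_0$ so that $\langle s_0,e\rangle$ is the directional derivative $v'_{\mu_0}(x_0;e)$. Then $R(x_0+te)=o(t)$ as $t\searrow0$. By (2.4), every leader objective satisfies $\varphi(x_0+te)-\varphi(x_0)\le o(\sqrt t)$. □

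For $(s,\mu)\in\mathbb R^p\times\Delta$, let $z(s,\mu)$ be the minimizer of $f_\mu(x,y)-\langle s,x\rangle$ on $X\times Y$. Let $\xi(s,\mu)\in X$ be its $x$-component.

**Lemma 2.4.** *The map $\xi$ is Lipschitz, each $\xi_l$ is nondecreasing in $s_l$, and*

$$|D_\mu\xi|^2\le C\operatorname{div}_s\xi\qquad\text{almost everywhere in }\mathbb R^p\times\Delta.\tag{2.5}$$

*Proof.* Let $z=z(s,\mu)$ and $z'=z(s',\mu')$. Adding the quadratic growth inequalities at these two minimizers gives

$$\sigma|z-z'|^2\le\big(|s-s'|+C|\mu-\mu'|\big)|z-z'|.$$

So $z(\cdot,\cdot)$ is Lipschitz. The function

$$\Psi(s,\mu)=\max_{(x,y)\in X\times Y}\{\langle s,x\rangle-f_\mu(x,y)\}$$

is convex, being a maximum of affine functions of $(s,\mu)$. Since the maximizer is unique, $\nabla_s\Psi=\xi$, and $\partial_{\mu_i}\Psi=(f_m-f_i)(z(s,\mu))$ for $i\le n$. This gives the monotonicity, and shows that $\nabla\Psi$ is Lipschitz. Hence the Hessian of $\Psi$ exists almost everywhere and is bounded and positive semidefinite. For such a matrix,

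$$\|\Psi_{s\mu}\|^2\le\|\Psi_{\mu\mu}\|\,\|\Psi_{ss}\|\le C\operatorname{tr}\Psi_{ss},$$

which is (2.5). □

## 3. PROBLEMS WITH A PRESCRIBED LEADER OBJECTIVE

In this section, we assume that

$$\tfrac12<\alpha<1,\qquad\alpha(2p+n)>2p,\tag{3.1}$$

and we set $\gamma=2\alpha-1$ and $Q=[0,1]^p$.

The construction covers $Q$ by thin Cantor sets $K_a$, indexed by points $a\in\mathbb R^n$ that will correspond to weights of the follower. For each $a$, the follower's response reproduces the prescribed function on $K_a$ and majorizes it elsewhere. The leader's best choice of $a$ then recovers the function at every point.

### 3.1. A family of Cantor sets and convex functions

**Lemma 3.1.** *There exist a compact set $A\subset\mathbb R^n$, nonempty compact sets $K_a\subset Q$ and differentiable convex functions $V_a:\mathbb R^p\to\mathbb R$ for $a\in A$, and a constant $C_0$, with the following properties for all $a,a'\in A$.*

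i) *$\bigcup_{a\in A}K_a=Q$, and $d_H(K_a,K_{a'})^\alpha\le C_0|a-a'|$.*

ii) *For all $x,x'\in\mathbb R^p$,*

$$|\nabla V_a(x)-\nabla V_a(x')|\le C_0|x-x'|^\gamma,\qquad|V_a(x)-V_{a'}(x)|\le C_0|a-a'|^2.$$

iii) *For distinct $x,x'\in Q$ and $r=|x-x'|+\min\{\operatorname{dist}(x,K_a),\operatorname{dist}(x',K_a)\}$,*

$$V_a(x')-V_a(x)-\langle\nabla V_a(x),x'-x\rangle\ge C_0^{-1}r^{2\alpha-2}|x-x'|^2.$$

*Proof.* **Choice of the digits.** By (3.1), there is a rational $\beta>0$ with $1-\alpha n/p<\beta<\gamma$. Take $\ell\in\mathbb N$ large with $\ell\beta\in\mathbb N$, and put

$$b=2^\ell,\qquad N=b^\beta,\qquad\theta=Nb^{-\gamma}<1,\qquad J=\lceil(b/N)^{p/n}\rceil.$$

Since $(1-\beta)p/n<\alpha$, we may assume that $3J\le b^\alpha$. Both $b$ and $N$ are even, and $N$ divides $b$. So there is a partition $\Gamma$ of $\{0,\dots,b-1\}$ into $b/N$ classes of $N$ digits, each invariant under $i\mapsto b-1-i$.

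**Construction on the line.** For a sequence $\omega=(\omega_1,\omega_2,\dots)$ of classes, let

$$K_\omega=\Big\{\sum_{l\ge1}i_lb^{-l}:\ i_l\in\omega_l\Big\}.$$

Let $\mathscr I^j_\omega$ be the family of the $N^j$ intervals $\sum_{l\le j}i_lb^{-l}+[0,b^{-j}]$ with $i_l\in\omega_l$. These intervals cover $K_\omega$, and each of them meets $K_\omega$. Write $3I$ for the interval concentric with $I$ and three times as long. Define

$$\rho_\omega=\sum_{l\ge0}b^{l(2-2\alpha)}\sum_{I\in\mathscr I^l_\omega}\mathbf 1_{3I},\qquad\psi_\omega(t)=\frac12\int|t-u|\,\rho_\omega(u)\,du.$$

The term of index $l$ in $\rho_\omega$ has integral $3\theta^l$. Thus $\rho_\omega$ is integrable, $\psi_\omega$ is convex, and $\psi'_\omega$ is absolutely continuous with derivative $\rho_\omega$.

Fix $j\ge0$. The terms of index $l\le j$ depend only on $\omega_1,\dots,\omega_j$, and their sum is at most $Cb^{j(2-2\alpha)}$. The remaining terms add up to $\sum_{I\in\mathscr I_\omega^j}\rho_{\omega,I}$, where $\rho_{\omega,I}$ collects the contributions of the subintervals of $I$. The function $\rho_{\omega,I}$ vanishes outside $3I$. It is symmetric about the center of $I$, by the symmetry of the classes. Its integral is

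$$\pi_j=3N^{-j}\sum_{l>j}\theta^l\le Cb^{-j\gamma},$$

which depends neither on $\omega$ nor on $I$. We now derive three estimates.

a) An interval of length $h\in(b^{-j-1},b^{-j}]$ meets at most five of the intervals $3I$ with $I\in\mathscr I^j_\omega$. The integral of $\rho_\omega$ over it is therefore at most $Chb^{j(2-2\alpha)}+5\pi_j\le Ch^\gamma$. Since the total integral is bounded, $\psi_\omega'$ is $\gamma$-Hölder on $\mathbb R$, uniformly in $\omega$.

b) Suppose that $\omega$ and $\omega'$ have the same first $j$ entries. Then

$$\psi_\omega(t)-\psi_{\omega'}(t)=\frac12\sum_{I\in\mathscr I^j_\omega}\int|t-u|\,(\rho_{\omega,I}-\rho_{\omega',I})(u)\,du.$$

If $t\notin3I$, the corresponding integral vanishes, because $|t-u|$ is affine in $u\in3I$ and the two densities have the same mass and barycenter. At most four integrals remain, each bounded in absolute value by $3b^{-j}\pi_j$. Hence $|\psi_\omega-\psi_{\omega'}|\le Cb^{-2\alpha j}$ on $\mathbb R$. We also have $d_H(K_\omega,K_{\omega'})\le b^{-j}$.

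c) If $t\in[0,1]$, $r>0$ and $\operatorname{dist}(t,K_\omega)\le r$, then $\rho_\omega(t)\ge(br)^{2\alpha-2}$. For $r>1$, this follows from the term of index $0$. For $b^{-j-1}<r\le b^{-j}$, the point $t$ lies in some $3I$ with $I\in\mathscr I^j_\omega$, so it follows from the term of index $j$.

**Construction in $\mathbb R^p$.** Now let $\omega=(\omega_l)_{l\ge1}$ be a sequence in $\Gamma^p$, with coordinate sequences $\omega^1,\dots,\omega^p$. Since $(b/N)^p\le J^n$, there is an injection $\iota:\Gamma^p\to\{0,\dots,J-1\}^n$. Put

$$a(\omega)=\sum_{l\ge1}b^{-\alpha l}\iota(\omega_l).$$

If $\omega$ and $\omega'$ first differ at index $j+1$, then

$$|a(\omega)-a(\omega')|\ge b^{-\alpha(j+1)}\Big(1-\frac{J-1}{b^\alpha-1}\Big)\ge\frac12b^{-\alpha(j+1)}.\tag{3.2}$$

So the continuous map $\omega\mapsto a(\omega)$ is injective, and its range $A$ is compact. For $a=a(\omega)$, set

$$K_a=K_{\omega^1}\times\dots\times K_{\omega^p},\qquad V_a(x)=\sum_{i=1}^p\psi_{\omega^i}(x_i).$$

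Every digit belongs to a class, so the sets $K_a$ cover $Q$. The rest of i) and ii) follows from a), b) and (3.2).

In iii), every point of the segment $[x,x']$ is within distance $r$ of $K_a$. By c), we have $\rho_{\omega^i}\ge(br)^{2\alpha-2}$ between $x_i$ and $x_i'$. Integrating twice and summing over $i$ gives iii). □

### 3.2. Construction of the two levels

**Theorem 3.1.** *Assume (3.1), and let $\Phi:X\to\mathbb R^k$ be $\alpha$-Hölder. Then there exist a box $Y\subset\mathbb R^{2m+k-1}$, a linear map $F$, and $m$ criteria satisfying $(\mathscr H_\gamma)$ with $\gamma=2\alpha-1$, such that*

$$\Phi(x)\in F(x,\mathscr M(x))\subset\Phi(x)+\mathbb R^k_+\qquad\forall x\in X.$$

*In particular, $\varphi_\lambda=\lambda^\top\Phi$ for every $\lambda\in\operatorname{int}\mathbb R^k_+$, and $(S)$ has the same nondominated outcomes as $v-\min_{x\in X}\Phi(x)$.*

*Proof.* After a translation and a dilation of $x$, we may assume that $X\subset Q$. Let $H$ be a Hölder constant of the components of $\Phi$. We extend them to $Q$, with the same constant, by $\Phi_l(x)=\min_{x'\in X}\{\Phi_l(x')+H|x-x'|^\alpha\}$.

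**The responses.** For $a\in A$, define $\tau_a:Q\to\mathbb R^k$ by

$$\tau_{a,l}(x)=\min_{x'\in K_a}\{\Phi_l(x')+H|x-x'|^\alpha\}.$$

By the Hölder property of $\Phi$ and Lemma 3.1 i),

$$\tau_a\ge\Phi\ \text{ on }Q,\qquad\tau_a=\Phi\ \text{ on }K_a,\qquad|\tau_a-\tau_{a'}|\le C|a-a'|\ \text{ on }Q.\tag{3.3}$$

Let $x,x'$ and $r$ be as in Lemma 3.1 iii), and put $h=|x-x'|$. Both points are at distance at least $r-h$ from $K_a$. The concavity of $t^\alpha$ therefore gives

$$|\tau_{a,l}(x')-\tau_{a,l}(x)|\le H\big(r^\alpha-(r-h)^\alpha\big)\le Hr^{\alpha-1}h.$$

With Lemma 3.1 iii), we obtain

$$|\tau_a(x')-\tau_a(x)|^2\le C\big(V_a(x')-V_a(x)-\langle\nabla V_a(x),x'-x\rangle\big).\tag{3.4}$$

**A first convex function.** Let $\Lambda=C_0+1$. On the bounded set

$$E=\{(x,a,\tau_a(x)):x\in Q,\ a\in A\}\subset\mathbb R^p\times\mathbb R^n\times\mathbb R^k,$$

we prescribe

$$g=V_a(x)+|x|^2+\Lambda|a|^2,\qquad G=(\nabla V_a(x)+2x,\ 2\Lambda a,\ 0).$$

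For the points $z,z'\in E$ given by $(x,a)$ and $(x',a')$, the left side of (2.1) equals $\Theta+|x-x'|^2+|a-a'|^2$, where

$$\Theta=V_{a'}(x')-V_a(x)-\langle\nabla V_a(x),x'-x\rangle+C_0|a-a'|^2.$$

By Lemma 3.1 ii) and (3.4), we have $\Theta\ge c|\tau_a(x')-\tau_a(x)|^2$. Together with (3.3), this shows that the left side of (2.1) is at least $c|z-z'|^2$.

Next, convexity and Lemma 3.1 ii) give, for every $e\in\mathbb R^p$,

$$\begin{aligned}V_a(x)+\langle\nabla V_a(x),x'+e-x\rangle&\le V_a(x'+e)\\&\le V_{a'}(x')+\langle\nabla V_{a'}(x'),e\rangle+C_0|e|^{1+\gamma}+C_0|a-a'|^2.\end{aligned}$$

Thus $\Theta\ge\langle\nabla V_a(x)-\nabla V_{a'}(x'),e\rangle-C_0|e|^{1+\gamma}$. Maximizing over $e$ yields

$$\Theta\ge c\,|\nabla V_a(x)-\nabla V_{a'}(x')|^{1+1/\gamma}.$$

The other terms of $G$ are linear in $(x,a)$. Since $E$ is bounded and $1+1/\gamma\ge2$, inequality (2.1) follows. Let $g_1(x,u,t)$ be the extension given by Lemma 2.1.

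**A second convex function.** Let $\Pi\subset\mathbb R^n$ be a simplex, with vertices $e_1,\dots,e_m$, whose interior contains $A$. On the set $\{(w,\operatorname{dist}(w,A)):w\in\Pi\}$, prescribe $g=|w|^2$ and $G=(2w,0)$. The left side of (2.1) is now $|w-w'|^2$, and (2.1) holds because the distance function is Lipschitz. Let $g_2(w,\zeta)$ be the extension given by Lemma 2.1.

**The two levels.** For $y=(u,t,w,\zeta)\in\mathbb R^n\times\mathbb R^k\times\mathbb R^n\times\mathbb R$, set

$$f_i(x,y)=g_1(x,u,t)+g_2(w,\zeta)-2\langle e_i,\Lambda u+w\rangle,\qquad i=1,\dots,m.$$

These criteria satisfy $(\mathscr H_\gamma)$. Let $x\in Q$, $\mu\in\Delta$ and $e=\sum_i\mu_ie_i\in\Pi$. The unconstrained minimizer of $f_\mu(x,\cdot)$ is determined by

$$\nabla g_2(w,\zeta)=(2e,0),\qquad\nabla_{(u,t)}\,g_1(x,u,t)=(2\Lambda e,0).$$

The first equation gives $(w,\zeta)=(e,\operatorname{dist}(e,A))$. By strong convexity, the solution $(u(x,e),t(x,e))$ of the second is $\Lambda'$-Lipschitz in $e$, with $\Lambda'$ independent of $x$. For $e=a\in A$, this solution is $(a,\tau_a(x))$.

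These minimizers form a bounded set. Let $Y$ be a box containing them, and define

$$F_l(x,y)=t_l+\Lambda'\zeta,\qquad l=1,\dots,k.$$

If $a$ is a point of $A$ nearest to $e$, then

$$F_l(x,y(x,\mu))=t_l(x,e)+\Lambda'|e-a|\ge\tau_{a,l}(x)\ge\Phi_l(x).$$

This proves the inclusion. Finally, given $x\in X$, choose $a$ with $x\in K_a$. Since $a$ is interior to $\Pi$, we can write $a=\sum_i\mu_ie_i$ with $\mu\in\Delta$ and all $\mu_i>0$. Then $y(x,\mu)\in\mathscr M(x)$ and $F(x,y(x,\mu))=\tau_a(x)=\Phi(x)$. □

## 4. LOCAL MINIMIZERS OF THE LEADER OBJECTIVE

### 4.1. The number of wells

**Definition 4.1.** Let $\varphi$ be continuous on $X$ and let $\delta>0$. The *well* $W(x_0,\delta)$ is the connected component of $\{x\in X:\varphi(x)<\varphi(x_0)+\delta\}$ that contains $x_0$. Two points $x,x'$ are *$\delta$-separated* if, on every path joining them in $X$, the function $\varphi$ takes a value at least $\max\{\varphi(x),\varphi(x')\}+\delta$. We denote by $\mathscr N_\varphi(\delta)$ the largest number of pairwise $\delta$-separated points.

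Wells are open in $X$ and path connected. Hence two points are $\delta$-separated if and only if their wells are disjoint. Replacing each point by a minimizer of $\varphi$ on its well preserves the separation. So $\mathscr N_\varphi(\delta)$ counts local minimizers separated by barriers of height $\delta$.

The next lemma shows that each well uses up a definite set of slopes and weights.

**Lemma 4.1.** *Assume $(\mathscr H)$. There is $c_0\in(0,1)$ with the following property. For every $x_0\in X$ and $\delta\in(0,1]$, there are a convex body $S$, a vector $s_0$ with $|s_0|\le L$, and a weight $\mu_0\in\Delta$ such that*

$$x_0+c_0\delta^2(X-x_0)\subset S\subset W(x_0,\delta)\tag{4.1}$$

*and*

$$\xi(s,\mu)\in S\quad\text{whenever}\quad s\in s_0+c_0\delta^2(S-S)^\circ,\quad\mu\in\Delta,\quad|\mu-\mu_0|\le c_0\delta.\tag{4.2}$$

*Proof.* Take $\mu_0,s_0,z_0,D,R$ as in (2.3), and put

$$\varepsilon=\frac{\sigma\delta^2}{8L^2},\qquad S=\{x\in X:R(x)\le\varepsilon\}.$$

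This set is compact and convex, and it contains $x_0$. By (2.4), we have $\varphi\le\varphi(x_0)+\delta/2$ on $S$, and both inclusions in (4.1) hold for small $c_0$.

Let $(s,\mu)$ be as in (4.2), and suppose that $\xi(s,\mu)\notin S$. Then $D(z(s,\mu))>\varepsilon$. So the segment from $z_0$ to $z(s,\mu)$ contains a point $z'=(x',y')$ with $D(z')=\varepsilon$. We have $x'\in S$, and $|z'-z_0|\le\delta/(2L)$ by Lemma 2.3. The convex function $f_\mu(x,y)-\langle s,x\rangle$ is minimal at $z(s,\mu)$, so its value at $z'$ is at most its value at $z_0$. Consequently,

$$\varepsilon=D(z')\le\langle s-s_0,x'-x_0\rangle+C|\mu-\mu_0|\,|z'-z_0|\le Cc_0\delta^2.$$

This is impossible when $c_0$ is small. □

By (4.1), we have $c_0\delta^2(S-S)^\circ\subset(X-X)^\circ$. All the pairs in (4.2) therefore lie in the fixed bounded set

$$\Omega=\big(\{s:|s|\le L\}+(X-X)^\circ\big)\times\Delta.$$

We will also use that $\operatorname{vol}\{\mu\in\Delta:|\mu-\mu_0|\le r\}\ge cr^n$ for $\mu_0\in\Delta$ and $0<r\le1$. This follows by shrinking $\Delta$ towards $\mu_0$.

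**Theorem 4.1.** *Let $\varphi\in\mathscr L_m$ and $\kappa=\min\{2p,\ p+(m-1)/2\}$. Then there is a constant $C$ such that*

$$\mathscr N_\varphi(\delta)\le C\delta^{-\kappa}\qquad\forall\delta\in(0,1].$$

*Proof.* Let $W_1,\dots,W_N$ be the wells of $N$ pairwise $\delta$-separated points. They are disjoint, and $\operatorname{vol}(W_i)\ge c\delta^{2p}$ by (4.1). Hence $N\le C\delta^{-2p}$.

The Borel sets $\Omega_i=\{(s,\mu)\in\Omega:\xi(s,\mu)\in W_i\}$ are also disjoint. Let $S_i\subset W_i$ be given by Lemma 4.1. By (4.2) and Lemma 2.2,

$$\operatorname{vol}(\Omega_i)\ge c\,\delta^{2p+n}\operatorname{vol}((S_i-S_i)^\circ)\ge\frac{c\,\delta^{2p+n}}{\operatorname{vol}(W_i)}.$$

The Cauchy–Schwarz inequality now gives

$$N^2\le\sum_{i=1}^N\operatorname{vol}(W_i)\sum_{i=1}^N\frac1{\operatorname{vol}(W_i)}\le C\operatorname{vol}(X)\operatorname{vol}(\Omega)\,\delta^{-2p-n}.\qquad\square$$

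**Example 4.1.** For $0<\alpha<1$, fix an integer $b$ with $b^{1-\alpha}\ge3$. Consider the function of Takagi–Knopp type

$$T_\alpha(x)=\sum_{l\ge0}b^{-\alpha l}\operatorname{dist}_\infty(b^lx,\mathbb Z^p),$$

where $\operatorname{dist}_\infty$ refers to the maximum norm. Splitting the sum at the index where $b^{-l}$ is comparable to $|x-x'|$ shows that $T_\alpha$ is $\alpha$-Hölder.

Put $h_j=b^{-j}/2$ and $\delta_j=b^{-\alpha j}/4$. Let $x_0\in b^{-j}\mathbb Z^p$ and $\|x-x_0\|_\infty=h_j$. From $x_0$ to $x$, the term of index $j$ increases by $2\delta_j$, and the later terms do not decrease. The earlier terms change in total by at most $h_j\sum_{l<j}b^{(1-\alpha)l}\le\delta_j$. Hence

$$T_\alpha(x)\ge T_\alpha(x_0)+\delta_j.\tag{4.3}$$

So the well $W(x_0,\delta_j)$ lies in the open cube $x_0+(-h_j,h_j)^p$. It follows that $\mathscr N_{T_\alpha}(\delta)\ge c\delta^{-p/\alpha}$ for all small $\delta$. Inequality (4.3) also shows that $T_\alpha$ varies by at least $\delta_j$ within maximum distance $2h_j$ of any point. Since $\delta_j/h_j\to\infty$, the function $T_\alpha$ is nowhere differentiable.

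### 4.2. The critical exponent

Theorem 4.1 excludes $T_\alpha$ from $\mathscr L_m$ when $\alpha<p/\kappa$, but not when $\alpha=p/\kappa$. To treat the critical exponent $2p/(2p+n)$, we show that most small wells use far more weights than Lemma 4.1 guarantees.

**Theorem 4.2.** *Let $1\le n<2p$ and $\alpha=2p/(2p+n)$. Then $T_\alpha|_X\notin\mathscr L_m$.*

*Proof.* Suppose that $\varphi=T_\alpha|_X$ is a leader objective under $(\mathscr H)$. Fix an odd integer $M\geq3$. We let $j\to\infty$ and write $h=h_j$, $\delta=\delta_j$. The constants $c$ and $C$ below depend neither on $j$ nor on $M$. The notation $\asymp$ means equality up to such constants.

**Step 1: boxes of slopes and weights.** Let $x^1,\dots,x^N$ be the points of $b^{-j}\mathbb Z^p$ for which the cube $U_i=x^i+[-h,h]^p$ lies in $X$. Then $N\asymp h^{-p}$. Put $U_i'=x^i+[-2h,2h]^p$.

By (4.3), the set $S$ that Lemma 4.1 provides at $x^i$ lies in $\operatorname{int}U_i$. Hence $(S-S)^\circ$ contains the cube $[-\frac1{2ph},\frac1{2ph}]^p$. For a small constant $c_1$, put $w=c_1\delta^2/h$ and $r=c_1\delta$. We obtain boxes

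$$P_i=B_i\times(\mu^i+[-r,r]^n),\qquad B_i=s^i+[-w,w]^p,\qquad\mu^i\in\Delta,$$

such that $B_i\times\Delta\subset\Omega$ and $\xi\in\operatorname{int}U_i$ on $P_i\cap\Omega$. In particular, the sets $P_i\cap\Omega$ are disjoint. Since $\delta\asymp h^\alpha$ and $\alpha(2p+n)=2p$, we have

$$w^pr^n\asymp h^p,\qquad hw\asymp r^2,\qquad h/w\to0,\qquad r\to0.\tag{4.4}$$

Let $P_i^M=B_i\times(\mu^i+[-Mr,Mr]^n)$. If $P_i^M\not\subset\Omega$, then $P_i\cap\Omega$ lies in the part of $\Omega$ where $\operatorname{dist}(\mu,\partial\Delta)\le CMr$. The volume of that part tends to $0$, whereas $\operatorname{vol}(P_i\cap\Omega)\ge ch^p$. So there are only $o(h^{-p})$ such indices. We discard them, and we still have $N\asymp h^{-p}$ for large $j$.

**Step 2: the divergence vanishes on most of the enlarged boxes.** Let $\eta=\operatorname{div}_s\xi\ge0$, and let $Z=\{(s,\mu)\in\Omega:\eta(s,\mu)>0\}$. This set does not depend on $j$.

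On a line parallel to the $s_l$-axis, $\xi_l$ is Lipschitz and nondecreasing. The integral of $\partial\xi_l/\partial s_l$ over the part of that line where $|\xi_l-x^i_l|\le2h$ is therefore at most $4h$. Hence, for every $\mu\in\Delta$,

$$\int_{B_i}\mathbf 1_{\{\xi\in U_i'\}}\,\eta\;ds\le4ph\,(2w)^{p-1}.\tag{4.5}$$

Let $E=\bigcup_iP_i$. By (4.4) and (4.5),

$$\int_E\eta\le CNhw^{p-1}r^n\le Ch/w\to0.$$

For every $t>0$, we have $\operatorname{vol}(E\cap Z)\le\operatorname{vol}(Z\cap\{\eta<t\})+t^{-1}\int_E\eta$. Letting $j\to\infty$ and then $t\searrow0$, we get $\operatorname{vol}(E\cap Z)\to0$.

Each $P_i^M$ is the union of $M^n$ translates $P_i+v$. The vectors $v$ are the same for all $i$, and they tend to $0$. Moreover,

$$\operatorname{vol}((E+v)\cap Z)\le\operatorname{vol}(E\cap Z)+\operatorname{vol}((Z-v)\setminus Z),$$

and the last term tends to $0$ by the continuity of translations in $L^1$. Thus $\sum_i\operatorname{vol}(P_i^M\cap Z)\to0$. Since $N\operatorname{vol}(P_i^M)\ge c$, the fractions $\vartheta_i=\operatorname{vol}(P_i^M\cap Z)/\operatorname{vol}(P_i^M)$ satisfy

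$$\frac1N\sum_{i=1}^N\vartheta_i\to0.\tag{4.6}$$

**Step 3: the enlarged boxes are mapped near the same wells.** Choose a smooth function $\chi_i:\mathbb R^p\to[0,1]$ that equals $1$ on $U_i$, vanishes outside $U_i'$, and satisfies $|\nabla\chi_i|\le C/h$. Set

$$I_i(\mu)=\frac1{\operatorname{vol}(B_i)}\int_{B_i}\chi_i(\xi(s,\mu))\,ds.$$

This function is Lipschitz, and it equals $1$ on $\mu^i+[-r,r]^n$. Let $\vartheta_i(\mu)$ be the fraction of the points $s\in B_i$ with $(s,\mu)\in Z$. By (2.5), the Cauchy–Schwarz inequality, (4.5) and (4.4), we have for almost every $\mu$

$$|\nabla I_i(\mu)|\le\frac{C}{h\operatorname{vol}(B_i)}\int_{B_i}\mathbf 1_{\{\xi\in U_i'\}}\,\sqrt\eta\;\mathbf 1_Z\,ds\le\frac Ch\Big(\frac hw\Big)^{1/2}\vartheta_i(\mu)^{1/2}\le\frac Cr\,\vartheta_i(\mu)^{1/2}.$$

So the mean of $|\nabla I_i|$ on the cube $\mu^i+[-Mr,Mr]^n$ is at most $C\vartheta_i^{1/2}/r$. The function $1-I_i$ vanishes on a fraction $M^{-n}$ of this cube. By the Poincaré inequality [7], its mean on the cube is at most $C_M\vartheta_i^{1/2}$, with $C_M$ independent of $i$ and $j$.

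By (4.6), for large $j$ the mean of $I_i$ is at least $1/2$ for at least half of the indices. For these indices,

$$\operatorname{vol}\{(s,\mu)\in\Omega:\xi(s,\mu)\in U_i'\}\ge\tfrac12\operatorname{vol}(P_i^M)\ge cM^nh^p.$$

A point belongs to at most $3^p$ of the cubes $U_i'$. Summing over $i$ gives $3^p\operatorname{vol}(\Omega)\ge cM^n$. Since $n\ge1$ and $M$ is arbitrary, this is a contradiction. □

## 5. CHARACTERIZATION OF THE LEADER OBJECTIVES OF PROBLEM $(S)$

**Theorem 5.1.** *Let $X\subset\mathbb R^p$ be a convex body, $m\ge2$ and $0<\gamma<1$. Then $\mathscr L_m^\gamma\subset C^{(1+\gamma)/2}(X)$, with equality if and only if*

$$m>1+2p\,\frac{1-\gamma}{1+\gamma}.\tag{5.1}$$

*If (5.1) fails, then some function of $C^{(1+\gamma)/2}(X)$ does not even belong to $\mathscr L_m$.*

*Proof.* The inclusion is Proposition 2.1 ii). Put $\alpha=(1+\gamma)/2$. Condition (5.1) is equivalent to $\alpha(2p+n)>2p$.

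If it holds and $\varphi\in C^\alpha(X)$, apply Theorem 3.1 to $\Phi=(\varphi,\dots,\varphi)$ and take $\lambda$ with $\sum_l\lambda_l=1$. This gives $\varphi\in\mathscr L_m^\gamma$.

If it fails, then $\alpha_0=2p/(2p+n)$ satisfies $\alpha_0\ge\alpha>1/2$, so that $n<2p$. The function $T_{\alpha_0}|_X$ belongs to $C^\alpha(X)$. By Theorem 4.2, it does not belong to $\mathscr L_m$. □

**Theorem 5.2.** *Let $X\subset\mathbb R^p$ be a convex body, $m\ge2$ and $0<\alpha\le1$. Then $C^\alpha(X)\subset\mathscr L_m$ if and only if*

$$\alpha>\alpha_*=\max\Big\{\frac12,\ \frac{2p}{2p+m-1}\Big\}.$$

*Proof.* If $\alpha>\alpha_*$, choose $\alpha'\in(\alpha_*,\alpha)$. Theorem 3.1 gives $C^\alpha(X)\subset C^{\alpha'}(X)\subset\mathscr L_m$.

For the converse, it suffices to find a function of $C^{\alpha_*}(X)$ outside $\mathscr L_m$. Proposition 2.1 iii) provides one if $\alpha_*=1/2$, and Theorem 4.2 provides one if $\alpha_*>1/2$. □

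**Corollary 5.1.** *Let $m\geq 2$. The exponent $\kappa$ of Theorem 4.1 is optimal. For every $\kappa'<\kappa$, there is a problem $(S)$ with linear $F$ and with $m$ continuously differentiable, strongly convex lower level criteria such that $\mathscr N_\varphi(\delta)\ge c\delta^{-\kappa'}$ for all small $\delta$. Its leader objective $\varphi$ can be taken nowhere differentiable in $\operatorname{int}X$.*

*Proof.* We have $\kappa=p/\alpha_*$. Choose $\alpha\in(\alpha_*,1)$ with $p/\alpha\ge\kappa'$. Apply Theorem 3.1 to $\Phi=(T_\alpha,\dots,T_\alpha)$, and use Example 4.1. □

**Example 5.1.** Let $X=[0,1]$. Two strongly convex criteria with locally $\gamma$-Hölder gradients produce every Hölder function of order $(1+\gamma)/2$ exactly when $\gamma>1/3$. Three criteria do so for every $\gamma\in(0,1)$. In particular, with two criteria, every Hölder function of order greater than $2/3$ is a leader objective, but $T_{2/3}$ is not. The optimal exponent for the number of wells is $3/2$ with two criteria, and $2$ with three or more.

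**Remark 5.1.**

1) A follower with one strongly convex criterion behaves differently. In that case the weight $\mu_0$ does not depend on $x_0$, and the proof of Lemma 2.3 bounds $|\varphi(x)-\varphi(x_0)|$ by $C\sqrt{R(x)}$. By Alexandrov's theorem [7], this is $O(|x-x_0|)$ at almost every $x_0$. By Stepanov's theorem [8, 3.1.9], $\varphi$ is then differentiable almost everywhere. Corollary 5.1 shows that a second criterion is enough to destroy this property, for every $p$.

2) There is no threshold for $\gamma=1$. Given a Lipschitz function $\varphi$, apply Lemma 2.1 on its graph with $g=|x|^2$ and $G=(2x,0)$. This yields a single criterion whose minimizer in $y\in\mathbb R$ is $\varphi(x)$. Repeating this criterion and using Proposition 2.1 ii), we see that $\mathscr L^1_m$ is the space of Lipschitz functions for every $m$.

## 6. CONCLUSION

For strong multiobjective bilevel problems with jointly strongly convex lower level criteria, we determined exactly when the leader objectives fill a Hölder space. The answer depends on the number of the follower's criteria and on the number of the leader's variables. Each additional criterion raises the optimal exponent for the number of wells by $1/2$, until it reaches the value $2p$ at $m=2p+1$. From that point on, and for every $\gamma\in(0,1]$, Hölder continuity of order $(1+\gamma)/2$ is the only restriction that $(\mathscr H_\gamma)$ places on the leader objective.

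Two questions remain. When (5.1) fails, we showed that $\mathscr L_m^\gamma$ is a proper subset of $C^{(1+\gamma)/2}(X)$, but we did not describe it. Also, our obstructions hold for every number $q$ of follower variables, whereas the construction uses $q=2m+k-1$. We did not determine the least $q$ that suffices.
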